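# On the Sample Cost of Arbitrary Experiments in Finite Active Hypothesis Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

In Active Hypothesis Testing (AHT), the best exponent for naming the true hypothesis is the value of a differential game (Vijayan, 2026). Naming the hypothesis is only one use of the samples. We ask how many adaptive samples are needed to reproduce an arbitrary target experiment to within $\delta$ in total variation, and hence to match it in every bounded decision problem. For finitely many distinguishable hypotheses, and finitely many arms with full support on a finite alphabet, we determine this number up to $O(\sqrt L\log L)$, where $L=\log(1/\delta)$. The remainder is uniform over all targets and is optimal up to the factor $\log L$. The answer is the shortest horizon over which a control problem can be solved without leaving the winning region of the game. This gives the exponent of the Le Cam deficiency of adaptive sampling relative to a repeated finite experiment, at all but countably many budget ratios. It also gives the first-order cost of imitating one such AHT model by another at any exponential accuracy. With one arm, the control problem and the game decouple. With two arms, their interaction can raise the cost by a factor arbitrarily close to 2, the largest possible.

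## 1. Introduction

In Active Hypothesis Testing, an agent pulls the arms of a bandit that is known to be one of $m$ candidates. Under a fixed budget, the usual objective is the probability of naming the wrong candidate. Vijayan (2026) identified its optimal exponent with the value of a differential game, and hence with the solution of a Hamilton-Jacobi-Isaacs (HJI) equation.

This describes the large deviation behaviour of adaptive sampling for one task. An agent may instead have to return a shortlist, abstain at a prescribed rate, or produce data that can stand in for another study. Each such task prescribes a law for the output under every hypothesis, that is, a *target experiment*. To know everything that a budget can achieve, one must know which targets it can reproduce, and how accurately. This is the comparison problem of Blackwell (1953) and Le Cam (1964), posed for adaptive sampling.

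We solve it at the large deviation scale. Reproducing a target involves two duties: no outcome may be produced too often, and every outcome must be produced often enough. The first is governed by the differential game. The second is a control problem in which Nature cooperates. Both draw on the same pulls, so the winning region of the game becomes a state constraint for the control problem.

**Contributions.** Under the assumptions of Section 2, we prove the following.

- **A formula for every target:** The least budget that reproduces a target to accuracy $\delta=e^{-L}$ equals a deterministic minimal time $\tau$, up to $O(\sqrt L\log L)$. The target may live on any measurable space, and the constant does not depend on it. The remainder cannot be reduced to $o(\sqrt L)$.
- **Deficiency exponents:** We determine the first-order trade-off between budget and exponential accuracy when the target is a repeated finite experiment, and when it is a second AHT model used adaptively.
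- **The role of the constraint:** With one arm, $\tau$ is the larger of the times that the two duties need separately. In general it is at most their sum, and two arms can bring it arbitrarily close to twice the larger time. The constraint can bind even for i.i.d. targets.

Section 2 states the problem and discusses earlier work. Section 3 defines $\tau$, Section 4 gives the main results, and Section 5 studies the constraint. Full proofs are in the appendices.

## 2. Problem Formulation and Preliminaries

There are $m\ge2$ hypotheses and $K$ arms. Under hypothesis $i$, arm $a$ returns independent samples from a law $\nu_a^i$ on a finite set $\mathcal X$. We assume throughout that:

- **(A1)** $\nu_a^i(x)\ge\epsilon>0$ for all $a,i,x$.
- **(A2)** For all $i\ne j$, some arm has $\nu_a^i\ne\nu_a^j$.

The letter $C$ denotes constants that depend only on $\nu$ and may change between occurrences. Vector inequalities are coordinatewise. We write $\mathbf 1$ for the all-ones vector, $e_i$ for the unit vectors, and $\Delta_m$ for the probability simplex.

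**Algorithms and targets.** An $n$-pull algorithm makes $n$ adaptive, possibly randomized pulls and then returns a randomized output. Its output law under hypothesis $i$ is $P_i$. A target $\mathcal E=(Q_1,\dots,Q_m)$ is any tuple of probability measures on a common measurable space. Define

$$n^*(\mathcal E,\delta)=\min\Big\{n:\ \text{some $n$-pull algorithm has }\max_i\|P_i-Q_i\|_{TV}\le\delta\Big\}.$$

The infimum of $\max_i\|P_i-Q_i\|_{TV}$ over $n$-pull algorithms is the *deficiency* $\delta_n(\mathcal E)$.

With $n^*(\mathcal E,\delta)$ pulls, the agent can match the risk of any procedure based on $\mathcal E$ to within $\delta$, for every loss in $[0,1]$ and under every hypothesis. For targets with finitely many outcomes the converse holds by the minimax theorem, as in Le Cam's randomization criterion.

### 2.1. Prior Results

If the target reveals the hypothesis, then $\delta_n$ is the minimax error probability of AHT. Its exponent was found by Torgersen (1981) for one arm and by Hayashi (2009) for two hypotheses. Nitinawarat et al. (2013) gave general bounds. Komiyama et al. (2022) expressed the exponent as a limit $R^{go}_\infty$, which Vijayan (2026) recast as the game used below.

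For one arm and an i.i.d. target, *exact* reproduction in large samples is generically characterized by Rényi divergences. This is due to Mu et al. (2021) for $m=2$ and to Farooq et al. (2024) for general $m$. Lipka-Bartosik et al. (2024) treat conversion errors, including exponentially small ones, for i.i.d. pairs of states.

Wang & Wilde (2019) formulate sequential conversion between pairs of channels and find rates in special cases. Li & Liu (2026) compare experiments under an *expected* sample budget, where Kullback-Leibler divergences decide the order. Our budget is a hard limit, the arms are chosen adaptively, and the target is unrestricted.

## 3. A State-Constrained Control Problem

### 3.1. From Experiments to Profiles

A **profile** is a compact set $Z\subset[0,\infty)^m$ with $\min_{z\in Z}z_i=0$ for every $i$. A point $z$ stands for an outcome of probability about $e^{-z_i}$ under hypothesis $i$.

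Fix $\mathcal E$ and $\delta=e^{-L}$. Let $\bar Q=\frac1m\sum_iQ_i$ and $f_i=dQ_i/d\bar Q$. A finite measurable partition $\Omega$ of the sample space is *admissible* if each function $\max(f_i,\delta)$ varies by a factor of at most $e$ on each cell. The *standard* partition, by the integers $\lfloor\log\max(f_i,\delta)\rfloor$, is admissible and has at most $(L+\log m+2)^m$ cells.

The profile of $\mathcal E$ for the partition $\Omega$ consists of the points $z(\omega)$, $\omega\in\Omega$, given by

$$z_i(\omega)=\min\Big\{L,\ \log\frac{\max_{\omega'}Q_i(\omega')}{Q_i(\omega)}\Big\}.\tag{1}$$

### 3.2. Safe Trajectories

For a law $q$ on $\mathcal X$, let $d(a,q)=(D(q\|\nu_a^i))_{i\in[m]}$. In the game of Vijayan (2026), the Agent picks an allocation $w$, Nature picks laws $(q_a)$, and the state moves with velocity $\sum_aw(a)d(a,q_a)$. The Agent maximizes a terminal payoff $g$. Write $S_tg(y)$ for the value from state $y$ with time $t$ remaining. The Hamiltonian is $H=\max_aH_a$, where $H_a(p)=\min_q\langle p,d(a,q)\rangle$. For $p\in\Delta_m$,

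$$H_a(p)=-\log\sum_x\prod_i\nu_a^i(x)^{p_i}.$$

To a profile $Z$ we attach the payoff

$$g_Z(y)=\max_{z\in Z}\min_i\,(y_i-z_i),$$

which is nonnegative exactly when $y\ge z$ for some $z\in Z$. For a horizon $T$, a state $y$ is *safe* at time $t$ if $S_{T-t}g_Z(y)\ge0$.

Let $F$ be the convex hull of all the vectors $d(a,q)$. A **trajectory** is a Lipschitz path $x:[0,T]\to\mathbb R^m$ with $\dot x\in F$ almost everywhere and $x(0)=\theta\mathbf 1$ for some $\theta\in\mathbb R$. The offset represents a branch that the agent enters with probability $e^{-\theta}$.

**Definition 3.1.** A **certificate** for $(k,z)\in[m]\times Z$ is a trajectory with

$$x_k(T)=z_k,\qquad x(T)\ge z,\qquad S_{T-t}g_Z(x(t))\ge0\ \text{ for all }t\in[0,T].\tag{2}$$

The profile is *feasible at $T$* if every pair $(k,z)$ has a certificate. We write $\tau(Z)$ for the least such $T$.

The first condition says that the path supplies enough of outcome $z$ under hypothesis $k$. The second says that it does not supply too much under the others. The third lets the agent recover whenever the samples leave the path. Appendix B shows that the least $T$ exists and that $\tau(\lambda Z)=\lambda\tau(Z)$ for $\lambda>0$.

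*Remark 3.2 (PDE form).* Put $V(\cdot,t)=S_{T-t}g_Z$. In the level-set description of constrained reachability (Bokanowski et al., 2010), the states reached by safe trajectories form the set $\{U\ge0\}$, where

$$\partial_tV+\max_aH_a(\nabla V)=0,\qquad \max\Big\{\partial_tU+\min_aH_a(\nabla U),\ U-V\Big\}=0,$$

with $V(\cdot,T)=g_Z$ and $U(y,0)=\min\{\min_iy_i-\max_iy_i,\ V(y,0)\}$. The backward HJI solution is thus the obstacle for a forward equation. Our proofs use only Definition 3.1.

## 4. The Sample Cost and Deficiency Exponents

Our main result is the following (proof in Appendices B.1–B.5).

**Theorem 4.1.** *Assume (A1) and (A2). Let $\mathcal E$ be any target and let $\delta=e^{-L}$ with $L\ge2$. Let $Z$ be the profile of an admissible partition with $M$ cells. Then*

$$\big|\,n^*(\mathcal E,\delta)-\tau(Z)\,\big|\le C\sqrt L\,\log(LM).$$

*For the standard partition, the right side is $O(\sqrt L\log L)$ uniformly in $\mathcal E$.*

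*Proof Sketch.* Given an algorithm, condition on one of its outputs under hypothesis $k$. The accumulated conditional divergences form a random trajectory, which is an approximate certificate with positive probability.

Conversely, a certificate gives a subroutine that follows the trajectory and switches to optimal play in the game when the samples deviate. After rescaling, the output matrix of this subroutine is close to the unit matrix at $(k,z)$. A positive combination of these matrices reproduces a smoothed version of the target exactly. □

The order of the remainder is almost optimal (proof in Appendix B.6).

**Proposition 4.2.** *For every model with $m=2$ and $K=1$, there are targets $\mathcal E_\delta$ whose standard profiles satisfy $n^*(\mathcal E_\delta,\delta)-\tau(Z)\ge\sqrt L/C$ for all small $\delta$.*

**Repeated targets.** Let $\mu=(\mu^1,\dots,\mu^m)$ be an experiment on a finite set, with zero probabilities allowed. For $c>0$, let $Z_{\mu,c}$ be the closure of the set of vectors $(\min\{c,D(q\|\mu^i)\})_{i\in[m]}$, as $q$ ranges over all laws on that set. The next two theorems are proved in Appendix B.7.

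**Theorem 4.3.** *Assume (A1) and (A2). For every $c>0$,*

$$\lim_{N\to\infty}\frac1N\,n^*(\mu^{\otimes N},e^{-cN})=\tau(Z_{\mu,c}).$$

*Consequently, for all but countably many $\rho>0$,*

$$\lim_{N\to\infty}-\frac1N\log\delta_{\lfloor\rho N\rfloor}(\mu^{\otimes N})=\sup\{c>0:\ \tau(Z_{\mu,c})\le\rho\}\in(0,\infty].$$

**Active targets.** Now let $\mu$ be a second AHT model on the same hypotheses, with its own arms and alphabet. Let $n^*(\mu,N,\delta)$ be the largest value of $n^*(\mathcal E,\delta)$ over the output experiments $\mathcal E$ of $N$-pull algorithms for $\mu$. This is the budget with which $\nu$ can imitate each such algorithm. A subscript on $\tau$ indicates the model.

**Theorem 4.4.** *If $\nu$ and $\mu$ both satisfy (A1) and (A2), then for every $c>0$,*

$$\lim_{N\to\infty}\frac1N\,n^*(\mu,N,e^{-cN})=\sup\big\{\tau_\nu(Z):\ Z\subset[0,c]^m\text{ a profile},\ \tau_\mu(Z)\le1\big\}.$$

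## 5. The Effect of the State Constraint

Taken separately, the two duties need the following times:

- $\tau_{\rm safe}(Z)=\inf\{T:S_Tg_Z(0)\ge0\}$, the time needed to win the game.
- $\tau_{\rm reach}(Z)$, defined like $\tau(Z)$ with the last condition of (2) replaced by $x(0)\ge0$.

For the target that reveals the hypothesis, $Z=\{L(\mathbf 1-e_k):k\in[m]\}$. On the nonnegative orthant, $g_Z(y)\ge0$ then means that the second-smallest coordinate of $y$ is at least $L$. Hence $\tau_{\rm safe}=L/R^{go}_\infty$, and the game alone gives the cost. In general it does not (proofs in Appendix C).

**Proposition 5.1.** *Every profile satisfies*

$$\max\{\tau_{\rm safe},\tau_{\rm reach}\}\le\tau\le\tau_{\rm safe}+\tau_{\rm reach}.$$

*If $K=1$, the first inequality is an equality.*

**Proposition 5.2.** *Let $m=3$ and $K=2$.*

*(a) Let the target name a uniformly random false hypothesis. There are models for which $\tau/\max\{\tau_{\rm safe},\tau_{\rm reach}\}$ is arbitrarily close to $2$.*

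*(b) There are a model, a finite experiment $\mu$ and $c>0$ such that $\tau>\max\{\tau_{\rm safe},\tau_{\rm reach}\}$ for the profile $Z_{\mu,c}$.*

By part (b), the constraint cannot be removed from Theorem 4.3. By Proposition 5.1, this effect arises only when there is a choice of arms.

## 6. Conclusion

Under (A1) and (A2), the differential game of AHT and one control problem inside its winning region determine the budget for any target experiment, up to $O(\sqrt L\log L)$.

Three questions remain. We do not know whether the factor $\log L$ is needed. Theorem 4.4 involves a supremum over profiles, which we have not reduced to a finite-dimensional problem. That theorem also lets the imitation depend on the imitated algorithm, and the cost of answering an unknown algorithm's requests online may be different.

## A. Preliminary Tools

Call a function $g$ *topical* if it is nondecreasing and $g(y+\theta\mathbf 1)=g(y)+\theta$. Such a function satisfies $g(y)-g(y')\le\max_i(y_i-y_i')$. Every $g_Z$ is topical.

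The following facts are immediate from the definition of the value, since velocities are bounded, nonnegative and independent of the state:

- $S_t$ preserves order and topicality, and commutes with adding constants.
- For topical $g$, $S_tg$ is Lipschitz and nondecreasing in $t$.
- $S_t\langle p,\cdot\rangle=\langle p,\cdot\rangle+tH(p)$.
- $S_{\lambda t}g_{\lambda Z}(\lambda y)=\lambda S_tg_Z(y)$. This is the time scaling of Vijayan (2026).

We also use the dynamic programming principle $S_{t+s}=S_tS_s$ (Evans & Souganidis, 1984). Finally, for $I\subset[m]$ and $g(y)=\max_{i\in I}y_i$, Hopf's formula (Bardi & Evans, 1984) gives

$$S_tg(y)=\max\{\langle p,y\rangle+tH(p):\ p\in\Delta_m\text{ supported on }I\}.\tag{3}$$

The matrix inversion in the next lemma follows Farooq et al. (2024, Lemma 12).

**Lemma A.1.** *Let $s\ge0$. Each of the following can be done with $C(1+s)$ pulls.*

*(a) Produce an estimate of the hypothesis whose probabilities $\Pi_{ik}=\mathbb P_i(\text{estimate}=k)$ satisfy $\Pi_{ik}\le e^{-s}/(4m)$ for $i\ne k$. The matrix $\Pi$ is then invertible.*

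*(b) Reproduce exactly any experiment $(R_i)$ with $R_i\le e^sR_j$ for all $i,j$.*

*Proof.* For (a), pull all arms equally often and use maximum likelihood. The Bhattacharyya bound and (A2) give the claim. In the maximum row-sum norm, $\|\Pi-I\|\le e^{-s}/2$, so $\|\Pi^{-1}-I\|\le e^{-s}$.

For (b), put $\tilde R_k=\sum_i(\Pi^{-1})_{ki}R_i$. This has total mass one and is at least $R_k-e^{-s}e^sR_k=0$. On estimate $k$, sample from $\tilde R_k$. □

**Lemma A.2.** *Let $X\sim q$, $\ell=\log(q(X)/\nu_a^i(X))$ and $D=D(q\|\nu_a^i)$. Then $\mathbb E\ell^2\le CD$, and $\mathbb Ee^{\beta\ell}\le e^{\beta D+C\beta^2D}$ for $|\beta|\le\frac12$.*

*Proof.* For $0<u\le1/\epsilon$ we have

$$u\,(\log u)^2\max(u^{1/2},u^{-1/2})\le C(u\log u-u+1).$$

Indeed, both sides extend continuously to $0$, both vanish to second order at $1$, and the right side is positive elsewhere. Take $u=q(x)/\nu_a^i(x)$ and average under $\nu_a^i$. This gives $\mathbb E[\ell^2e^{|\ell|/2}]\le CD$. Now use $e^{\beta\ell}\le1+\beta\ell+\beta^2\ell^2e^{|\ell|/2}$. □

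**The Bellman operator.** Define

$$\mathcal Bg(y)=\max_a\Big[-\log\sum_x\exp\Big(-g\big(y-(\log\nu_a^i(x))_i\big)\Big)\Big].$$

This operator preserves topicality. Let $z:\Omega\to Z$ be a surjection from a finite set. For an algorithm with outputs in $\Omega$, put

$$\mathrm{Pen}(y)=\sum_{i,\omega}e^{z_i(\omega)-y_i}P_i(\omega).$$

Since $e^{-g_Z(y)}=\min_z\max_ie^{z_i-y_i}$, backward induction gives

$$e^{-\mathcal B^ng_Z(y)}\le\min_{n\text{-pull algorithms}}\mathrm{Pen}(y)\le m\,e^{-\mathcal B^ng_Z(y)}.\tag{4}$$

The next lemma compares $\mathcal B$ with the game. It adapts the doubling of variables of Crandall & Lions (1984). An entropic test function lets us pay for the discretization with extra time, at only a bounded cost in value.

**Lemma A.3.** *With $\gamma(n)=C\sqrt n\log(n+2)$, every topical $g$ satisfies*

$$S_{(n-\gamma(n))^+}g-C\ \le\ \mathcal B^ng\ \le\ S_{n+\gamma(n)}g+C.$$

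*Proof.* The claim is trivial for bounded $n$, so let $n$ be large. For $p\in\Delta_m$ put $\varrho(p)=1-\max_ip_i$. The function $\frac1K\sum_aH_a\le H$ is concave and vanishes at the vertices. By Hölder's inequality and (A2), it is positive elsewhere on $\Delta_m$. Concavity along segments from the vertices gives $H(p)\ge\varrho(p)/C$.

Call $\mathcal B$ a step of length $1$, and call $S_h$ a step of length $h$ for $0\le h\le2$. A step $A$ of length $h$ satisfies, for $p\in\Delta_m$,

$$\min_\xi[f(y+\xi)-\langle p,\xi\rangle]\le Af(y)-hH(p)\le\max_\xi[f(y+\xi)-\langle p,\xi\rangle],\tag{5}$$

where $\xi$ ranges over $[0,2\log(1/\epsilon)]^m$. This holds because $A$ is monotone, reads $f$ only on that box around $y$, and adds $hH(p)$ to affine functions of slope $p$.

For $\sigma\ge1$ define

$$\psi_\sigma(x)=\sigma\log\sum_ie^{x_i/\sigma}=\max_{p\in\Delta_m}[\langle p,x\rangle+\sigma\,\mathrm{Ent}(p)],$$

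where $\mathrm{Ent}$ is Shannon entropy. If $p=\nabla\psi_\sigma(x)$ and $|\zeta|\le C$, then

$$\psi_\sigma(x+\zeta)-\psi_\sigma(x)-\langle p,\zeta\rangle\le C\,\mathrm{Var}_p(\zeta)/\sigma\le C\varrho(p)/\sigma.\tag{6}$$

Set $\sigma_j=C_1+(n-j)/\sqrt n$ and $\eta_j=C_2(1/\sigma_j+\log n/\sqrt n)$. We choose $C_2$ large, and then $C_1$ and $n$ so large that $\eta_j\le1$.

Suppose that $u(y)-v(y')\le\psi_{\sigma_j}(y-y')+\alpha$ for all $y,y'$. Let $A,A'$ be steps of lengths $h$ and $h+\eta_j$. Apply (5) and (6) with $p=\nabla\psi_{\sigma_j}(y-y')$:

$$Au(y)-A'v(y')\le\psi_{\sigma_j}(y-y')+\alpha+C\varrho(p)/\sigma_j-\eta_jH(p).$$

The variational formula gives $\psi_{\sigma_j}(y-y')\le\psi_{\sigma_{j+1}}(y-y')+\mathrm{Ent}(p)/\sqrt n$. Also $\mathrm{Ent}(p)\le\varrho(p)(1+\log n)+m/n$. Since $H\ge\varrho/C$ and $C_2$ is large,

$$Au(y)-A'v(y')\le\psi_{\sigma_{j+1}}(y-y')+\alpha+m/n.$$

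The hypothesis holds at $j=0$ with $u=v=g$ and $\alpha=0$. Iterate $n$ times, once with $(A,A')=(\mathcal B,S_{1+\eta_j})$ and once with $(S_{1-\eta_j},\mathcal B)$. Then set $y=y'$. The lemma follows because $\psi_{\sigma_n}(0)=C_1\log m$ and $\sum_j\eta_j\le\gamma(n)$. □

## B. Proofs for Section 4

### B.1. Approximate certificates

Let $r\ge0$. For a trajectory with $x_k(T)=z_k$, define the remaining cost $\kappa_t=z_k-x_k(t)\ge0$ and the slack vector

$$s_k(t)=r(r+\sqrt{\kappa_t}),\qquad s_j(t)=r(r+\sqrt T)\quad(j\ne k).$$

The trajectory is an **$r$-certificate** for $(k,z)$ if

$$x(T)+s(T)\ge z,\qquad S_{T-t}g_Z(x(t)+s(t))\ge0\ \text{ for all }t.$$

The profile is *$r$-feasible at $T$* if every $(k,z)$ has an $r$-certificate. The case $r=0$ is Definition 3.1. Convergence of profiles always refers to the Hausdorff distance.

**Lemma B.1.**

*(a) If $Z$ is $r$-feasible at $T$, it is $r$-feasible at every $T'\ge T$.*

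*(b) $Z$ is $r$-feasible at $T$ if and only if $\lambda Z$ is $\sqrt\lambda\,r$-feasible at $\lambda T$.*

*(c) If $Z_n$ is $r_n$-feasible at $T_n$ and $(Z_n,r_n,T_n)\to(Z,0,T)$, then $Z$ is feasible at $T$.*

*Proof.* (a) Extend the trajectory with any velocity $d(a,\nu_a^k)$. Its $k$th coordinate is zero. On the extension we have $x+s\ge z$, which is safe. On the original part, use that $S_tg_Z$ is nondecreasing in $t$.

(b) Replace $x(t)$ by $\lambda x(t/\lambda)$.

(c) Given $(k,z)$, take $z^n\in Z_n$ with $z^n\to z$. Since $F$ is compact and convex, the Arzelà-Ascoli theorem gives a subsequence of the certificates that converges to a trajectory. The conditions pass to the limit because $g_{Z_n}\to g_Z$ uniformly. □

An experiment $(R_i)$ on a set $\Omega$ of size $M$ **$r$-matches** $Z$ if some surjection $z:\Omega\to Z$ satisfies $|\log R_i(\omega)+z_i(\omega)|\le r^2$ for all $i,\omega$.

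### B.2. From algorithms to certificates

**Proposition B.2.** *Let $r^2\ge\log(mM(n+2))$. If the output of an $n$-pull algorithm $r$-matches $Z$, then $Z$ is $Cr$-feasible at $n+\gamma(n)$.*

*Proof.* Fix $k$ and $z=z(\omega)$. The algorithm has $\mathrm{Pen}(0)\le e^{2r^2}$ and $e^{z_k}P_k(\omega)\ge e^{-r^2}$. It is a mixture of deterministic algorithms, and both quantities are linear in the mixture. So some deterministic algorithm satisfies

$$\mathrm{Pen}(0)\le e^{\theta+3r^2},\qquad\text{where } e^\theta=e^{z_k}P_k(\omega)>0.$$

We work with this algorithm from now on.

Let $\mathbb W$ be the law of the samples under hypothesis $k$, conditioned on the output $\omega$. Let $h_t$ be the history after $t$ pulls and $a_t$ the $t$th arm. Let $q_t$ be the $\mathbb W$-law of the $t$th sample given $h_{t-1}$. Put

$$\Lambda_i(t)=\log\frac{\mathbb W(h_t)}{\mathbb P_i(h_t)},\qquad y(t)=\sum_{u\le t}d(a_u,q_u).$$

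Then $\Lambda_k(n)+\theta=z_k$ almost surely under $\mathbb W$. We claim that each of the following events has $\mathbb W$-probability at least $3/4$:

1. $\mathcal B^{n-t}g_Z(\Lambda(t)+\theta\mathbf 1)\ge-Cr^2$ for all $t\le n$.
2. $\Lambda(n)+\theta\mathbf 1\ge z-Cr^2\mathbf 1$.
3. Over every time interval and for every $i$, the increments satisfy $|\Delta\Lambda_i-\Delta y_i|\le Cr(r+\sqrt{\Delta y_i})$.

For event 1, use topicality and apply (4) after each history:

$$\mathbb E_{\mathbb W}\,e^{-\mathcal B^{n-t}g_Z(\Lambda(t))}\le\sum_{h_t}\exp\Big(-\mathcal B^{n-t}g_Z\big((-\log\mathbb P_i(h_t))_i\big)\Big)\le\mathrm{Pen}(0).$$

For event 2, note that $\mathbb E_{\mathbb W}\,e^{z_j-\Lambda_j(n)}=e^{z_j}P_j(\omega)\le\mathrm{Pen}(0)$. Markov's inequality and a union bound settle both cases.

For event 3, Lemma A.2 shows that $\exp(\beta(\Delta\Lambda_i-\Delta y_i)-C\beta^2\Delta y_i)$ has mean at most one. Take a union bound over $i$, over intervals, and over $\beta=\pm1/l$ with $2\le l\le n+2$. With probability at least $3/4$,

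$$|\Delta\Lambda_i-\Delta y_i|\le C\,\Delta y_i/l+Cr^2l\quad\text{for all such }l.$$

Choose $l=\min\{n+2,\ 2+\lfloor\sqrt{\Delta y_i}/r\rfloor\}$, and recall that $\Delta y_i\le Cn$. This proves the claim.

Fix a history in all three events. Set $x(t)=y(t)+(z_k-y_k(n))\mathbf 1$ and interpolate linearly. We have $\Lambda(t)+\theta\mathbf 1=\Lambda(t)+(z_k-\Lambda_k(n))\mathbf 1$. Use event 3 on $[t,n]$ for coordinate $k$, and on $[0,t]$ and $[0,n]$ for the others. At integer times this gives

$$\Lambda_k(t)+\theta\le x_k(t)+Cr(r+\sqrt{\kappa_t}),\qquad\Lambda_j(t)+\theta\le x_j(t)+Cr(r+\sqrt n).$$

By events 1 and 2 and Lemma A.3, the slack of a $Cr$-certificate gives $x(n)+s(n)\ge z$, and gives safety at integer times $t\le n$ for the horizon $n+\gamma(n)$. For other $t\le n$, compare with $\lceil t\rceil$, which changes $x$ by a bounded amount. After time $n$, extend as in Lemma B.1(a). □

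### B.3. From certificates to algorithms

Write $\Gamma(r,T)=r^2+r\sqrt{T\log(2+T/r^2)}$. The construction below keeps a winning strategy in reserve, as in least restrictive safety control (Lygeros et al., 1999).

**Proposition B.3.** *Let $r^2\ge\log(mM(T+2))$. If $Z$ is $r$-feasible at $T$ and $(R_i)$ $r$-matches $Z$, then $(R_i)$ can be reproduced exactly with at most $T+C\Gamma(r,T)+C\gamma(T)$ pulls.*

*Proof.* By Lemma B.1(a), we may take $T$ to be a positive integer. Put $b=C_3r$, where $C_3$ is a large constant chosen last. Steps 1–3 build a subroutine for one pair $(k,\omega)$ from an $r$-certificate $x$ for $(k,z)$, where $z=z(\omega)$.

*Step 1: moving the trajectory towards hypothesis $k$.* Each increment $x(u)-x(u-1)$ lies in $F$. So there are independent, finitely supported random pairs $(a_u,q_u)$ with $\mathbb E\,d(a_u,q_u)=x(u)-x(u-1)$. At step $u$, the subroutine draws this pair, pulls $a_u$ and observes $X_u$.

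Assign step $u$ to *phase* $l$, the least integer $l\ge0$ with $\kappa_{u-1}\le4^lb^2$. The phases are intervals and occur in decreasing order of $l$. There are at most $J=C\log(2+T/r^2)$ of them. Let $T_l$ be the length of phase $l$. During that phase, $x_k$ grows by at most $4^lb^2$.

For $u$ in phase $l$, put

$$\tilde q_u=(1-2^{-l})q_u+2^{-l}\nu^k_{a_u},\qquad\ell_u=\log\frac{\tilde q_u(X_u)}{\nu^k_{a_u}(X_u)},\qquad\xi_{u,j}=\log\frac{\nu^k_{a_u}(X_u)}{\nu^j_{a_u}(X_u)}.$$

Let $\mathbb W$ be the law under which the pairs are drawn as above and $X_u\sim\tilde q_u$. Convexity of the divergence and Lemma A.2 give

$$\mathbb E_{\mathbb W}\ell_u\le(1-2^{-l})(\kappa_{u-1}-\kappa_u),\qquad\mathbb E_{\mathbb W}\ell_u^2\le C(\kappa_{u-1}-\kappa_u).\tag{7}$$

The difference $d_j(a,q)-d_k(a,q)$ is linear in $q$. By Pinsker's inequality, $\mathbb E_{\mathbb W}\xi_{u,j}$ therefore differs from the $u$th increment of $x_j-x_k$ by at most $C2^{-l}\sqrt{\kappa_{u-1}-\kappa_u}$. By Cauchy-Schwarz, these differences add up to at most $Cb\sqrt{T_l}$ over phase $l$.

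*Step 2: monitoring.* Within each phase, the subroutine tracks the partial sums of $\ell_u$ and of each $\xi_{u,j}$, centred at their $\mathbb W$-means. It *abandons* as soon as the first exceeds $C_02^lb$ in absolute value, or one of the others exceeds $C_0b\sqrt{T_l}$ in absolute value. If it completes $T$ steps without abandoning, it *succeeds* and outputs $\omega$.

Choose $C_0$ large, independently of $C_3$. Under $\mathbb W$, the first rule fires in a given phase with probability at most $1/4$, by (7) and Kolmogorov's inequality. The second fires with probability at most $e^{-b^2}/4$, by Hoeffding's maximal inequality.

Let $\pi=\mathbb P_k(\text{success})>0$. Let $A_t$ be the event of abandoning at step $t+1$. We claim that

$$\mathbb P_k(A_t)\le\pi\exp\big(\kappa_t-s_k(t)-b^2/4\big).\tag{8}$$

Let $l$ be the phase of step $t+1$. The phases are independent, so the earlier ones cancel in the ratio $\mathbb P_k(A_t)/\pi$. Note also that $s_k(t)\le2^{l+1}rb$.

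If $l=0$, then $\mathbb W$ and $\mathbb P_k$ agree in this phase and $\ell_u=0$. The ratio is at most $e^{-b^2}$, which gives (8) for large $C_3$.

If $l\ge1$, change measure from $\mathbb W$ to $\mathbb P_k$. Each phase $l'\le l$ is passed with probability at least $\frac12\exp(-\sum\mathbb E_{\mathbb W}\ell_u-C_02^{l'}b)$, where the sum runs over that phase. Phase $l$ is survived through step $t$ with probability at most $\exp(-\sum\mathbb E_{\mathbb W}\ell_u+C_02^lb)$, where the sum stops at $t$. Hence

$$\log\frac{\mathbb P_k(A_t)}\pi\le\sum_{u>t}\mathbb E_{\mathbb W}\ell_u+C2^lb\le(1-2^{-l})\kappa_t+C2^lb.$$

Since $\kappa_t>4^{l-1}b^2$, we have $2^{-l}\kappa_t\ge2^{l-2}b^2$. For large $C_3$, this exceeds $C2^lb+s_k(t)+b^2/4$. This proves (8).

Next, $x_j(0)=x_k(0)$ and $\sum_l\sqrt{T_l}\le\sqrt{TJ}$. So Step 1 and the monitor keep the log-likelihood ratio of $k$ against $j$ within $B=Cb\sqrt{TJ}$ of $x_j-x_k$. The abandoning step adds only a bounded amount, which we absorb in $B$. Thus

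$$\mathbb P_j(A_t)\le e^{B-x_j(t)+x_k(t)}\,\mathbb P_k(A_t),\qquad\mathbb P_j(\text{success})\le e^{B-x_j(T)+z_k}\pi.\tag{9}$$

*Step 3: recovery.* On $A_t$, run a fresh algorithm that minimizes $\mathrm{Pen}(x(t)+s(t))$. The point $x(t)+s(t)$ is safe. By (4) and Lemma A.3, at most $T-t+C\gamma(T)$ pulls make this penalty at most $C$. Let $P^{k,\omega}_i$ be the output law of the whole subroutine.

Take the estimate of Lemma A.1(a) with $\Pi_{jk}\le\exp(-B-r(r+\sqrt T)-b^2)$ for $j\ne k$. It costs $C\Gamma(r,T)$ pulls and is the same for all pairs $(k,\omega)$. Put $w_{k,\omega}=e^{-z_k}/\pi$. By (8) and (9), for all $i$ and all $j\neq k$,

$$w_{k,\omega}\Pi_{ik}\mathbb P_i(A_t)\le e^{-b^2/4}e^{-x_i(t)-s_i(t)},\qquad w_{k,\omega}\Pi_{jk}\mathbb P_j(\text{success})\le e^{-b^2}e^{-z_j}.$$

Define a vector indexed by $[m]\times\Omega$:

$$v^{k,\omega}(i,\omega')=w_{k,\omega}\,\frac{\Pi_{ik}}{\Pi_{kk}}\,P_i^{k,\omega}(\omega')\,e^{z_i(\omega')}.$$

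Success under hypothesis $k$ contributes exactly the unit vector at $(k,\omega)$. By the last two bounds and the bound on the penalty, all other contributions have total $\ell_1$-norm at most $\eta=CTe^{-b^2/4}$.

*Step 4: combining the subroutines.* Let $v(i,\omega')=R_i(\omega')e^{z_i(\omega')}$. Its entries are at least $e^{-r^2}$, and $\|v\|_1\le e^{2r^2}$. Since $T\le e^{r^2}$, a large $C_3$ gives $2\eta e^{2r^2}<e^{-r^2}$.

By the Neumann series, the system $\sum_{k,\omega}\alpha_{k,\omega}v^{k,\omega}=v$ has a solution with $\|\alpha-v\|_1\le2\eta\|v\|_1$. All its entries are therefore positive. With $\beta_{k,\omega}=\alpha_{k,\omega}w_{k,\omega}/\Pi_{kk}$, the system reads

$$\sum_{k,\omega}\Pi_{ik}\,\beta_{k,\omega}\,P_i^{k,\omega}=R_i\qquad(i\in[m]).$$

Taking total masses gives $\sum_k\Pi_{ik}\sum_\omega\beta_{k,\omega}=1$ for all $i$. Since $\Pi$ is stochastic and invertible, $\sum_\omega\beta_{k,\omega}=1$ for each $k$.

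The algorithm computes the estimate $k$, draws $\omega$ from $\beta_{k,\cdot}$, and runs subroutine $(k,\omega)$. Its output law under hypothesis $i$ is exactly $R_i$. □

### B.4. Removing the slack

**Lemma B.4.**

*(a) Every profile $Z\subset[0,L]^m$ is feasible at $CL$. In particular, $\tau(Z)$ exists.*

*(b) If a finite profile $Z$ is $r$-feasible at $T$ with $r>0$, then $\tau(Z)\le T+C\Gamma(r,T)$.*

*(c) If finite profiles $Z_n$ converge to a profile $Z$, then $\tau(Z_n)\to\tau(Z)$.*

*Proof.* For finite $Z$, define an experiment on $Z$ by

$$R_i^\lambda(z)=\frac{e^{-\lambda z_i}}{\sum_{z'\in Z}e^{-\lambda z'_i}}.\tag{10}$$

It $\sqrt{\log|Z|}$-matches $\lambda Z$. Suppose it can be reproduced with $\lambda T'+o(\lambda)$ pulls as $\lambda\to\infty$. By Proposition B.2, $\lambda Z$ is then $O(\sqrt{\log\lambda})$-feasible at $\lambda T'+o(\lambda)$. Lemma B.1(b,c) shows that $Z$ is feasible at $T'$.

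For (a), Lemma A.1(b) supplies $T'=CL$. This extends to compact $Z$ by finite approximation and Lemma B.1(c). The same lemma shows that the infimum of the feasible horizons is attained.

For (b), apply Proposition B.3 to $(\lambda Z,\sqrt\lambda\,r,\lambda T)$. Since $\Gamma(\sqrt\lambda\,r,\lambda T)=\lambda\Gamma(r,T)$, it supplies $T'=T+C\Gamma(r,T)$.

For (c), Lemma B.1(c) gives $\tau(Z)\le\liminf\tau(Z_n)$. Conversely, suppose the Hausdorff distance in the sup norm is at most $\eta$. Given $z'\in Z_n$, choose $z\in Z$ within $\eta$ of it, and shift a certificate for $(k,z)$ by $(z_k'-z_k)\mathbf 1$. The result is a $\sqrt{2\eta}$-certificate for $(k,z')$ in $Z_n$. Apply (b) and let $\eta\to0$. □

### B.5. Proof of Theorem 4.1

Estimating the hypothesis and sampling from the corresponding $Q_k$ shows that $n^*\le CL$. Also $\tau(Z)\le CL$ by Lemma B.4(a). Put $r^2=C\log(LM)$ with $C$ large. For $T\le CL$, both $\Gamma(Cr,T)$ and $\gamma(T)$ are $O(\sqrt L\log(LM))$. By (1),

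$$\max\{Q_i(\omega),\delta\}\le e^{-z_i(\omega)}\le M\max\{Q_i(\omega),\delta\}.\tag{11}$$

*Lower bound.* Take an $n^*$-pull algorithm of accuracy $\delta$ and report the cell of its output. With probability $\delta$, replace this by a uniformly random cell. Under hypothesis $i$, cell $\omega$ now has probability between $\max\{Q_i(\omega),\delta\}/(4M)$ and $3\max\{Q_i(\omega),\delta\}$. By (11), the output $r$-matches $Z$. Proposition B.2 and Lemma B.4(b) give $\tau(Z)\le n^*+C\sqrt L\log(LM)$.

*Upper bound.* Put

$$R_i(\omega)=(1-\delta/2)Q_i(\omega)+\frac\delta{2M},\qquad Q_i'=(1-\delta/2)Q_i+\frac\delta2\bar Q.$$

By (11), $(R_i)$ $r$-matches $Z$. So Proposition B.3 produces a cell $\omega\sim R_i$ with at most $\tau(Z)+C\sqrt L\log(LM)$ pulls.

The density of $Q_i'$ with respect to $\bar Q$ is within a factor $2$ of $\max(f_i,\delta)$. By admissibility, the conditional laws $Q_i'(\cdot\mid\omega)$ have mutual ratios bounded by an absolute constant. Lemma A.1(b) therefore samples from $Q'_i(\cdot\mid\omega)$ with $C$ more pulls. On a $\bar Q$-null cell, output any fixed point.

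The final law is within $\delta/2$ of $Q_i'$, and hence within $\delta$ of $Q_i$. □

### B.6. Proof of Proposition 4.2

Take $Q_1=(\frac13,\frac13,\frac13)$ and $Q_2=(0,10\delta,1-10\delta)$. For small $\delta$, the standard cells are singletons and $Z=\{(0,L),(0,L'),(0,0)\}$ with $0<L'<L$.

Since $0\in Z$, every nonnegative state is safe. A pair $(2,z)$ needs no time, because the trajectory can start at $z_2\mathbf 1$. A pair $(1,z)$ is served from the origin at velocity $(0,D)$, where $D=D(\nu^1\|\nu^2)$. Hence $\tau(Z)\le L/D$.

An $n$-pull algorithm of accuracy $\delta$ yields a test with errors at most $0.4$ under hypothesis 1 and $11\delta$ under hypothesis 2. By Strassen (1962), when the first error is at most $\alpha$, the least second error is

$$\exp\big(-nD-\sqrt{nv}\,\Phi^{-1}(\alpha)+O(\log n)\big).$$

Here $\Phi$ is the standard normal distribution function, and $v>0$ is the variance of the log-likelihood ratio under $\nu^1$. Since $\Phi^{-1}(0.4)<0$, this forces $n\ge L/D+\sqrt L/C$. □

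### B.7. Proofs of Theorems 4.3 and 4.4

*Theorem 4.3.* The type classes form an admissible partition with polynomially many cells. A class of type $q$ has $\mu^i$-probability $\exp(-ND(q\|\mu^i)+O(\log N))$. Every law is a limit of types with the same support. So the profile divided by $N$ converges to $Z_{\mu,c}$. Theorem 4.1, homogeneity of $\tau$ and Lemma B.4(c) give the first limit.

That limit shows that $\tau(Z_{\mu,c})$ is nondecreasing in $c$. It also shows that every limit point of the deficiency exponent lies between $\sup\{c:\tau(Z_{\mu,c})<\rho\}$ and $\sup\{c:\tau(Z_{\mu,c})\le\rho\}$. Both are positive by Lemma B.4(a). They differ only if $\tau(Z_{\mu,c})=\rho$ on an interval of values of $c$, which happens for at most countably many $\rho$. □

*Theorem 4.4.* Let $G$ denote the supremum, which is finite by Lemma B.4(a). Let $\mathcal E$ be the output of an $N$-pull algorithm for $\mu$, with standard profile $Z\subset[0,cN]^m$. Theorem 4.1 for $\mu$ gives $\tau_\mu(Z)\le N'$, where $N\le N'=N+o(N)$ uniformly in $\mathcal E$. Then $Z/N'$ is allowed in the supremum. Theorem 4.1 for $\nu$ gives $n^*(\mathcal E,e^{-cN})\le GN+o(N)$.

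Conversely, by Lemma B.4(c) and homogeneity, $G$ is approached by finite profiles $Z\subset[0,c]^m$ with $\tau_\mu(Z)<1$. For large $N$, Proposition B.3 with $r^2=O(\log N)$ reproduces the experiment $R^N$ of (10) from $N$ pulls of $\mu$. With singleton cells and $L=cN$, its profile is exactly $NZ$. By Theorem 4.1, imitating it with $\nu$ takes $N\tau_\nu(Z)+o(N)$ pulls. □

## C. Proofs for Section 5

### C.1. Proof of Proposition 5.1

We have $g_Z(y)\le y_1$ and $H(e_1)=0$, so $S_Tg_Z(0)\le0$. Hence every certificate starts at $\theta\mathbf 1$ with $\theta\ge0$, and $\tau\ge\tau_{\rm reach}$. A certificate for a pair with $z_k=0$ has $\theta=0$, so the origin is safe and $\tau\ge\tau_{\rm safe}$.

Let $T_1>\tau_{\rm reach}$ and $T_2>\tau_{\rm safe}$. Follow a reaching trajectory on $[0,T_1]$. Its states are nonnegative and at least $T_2$ time remains, so they are safe. Continue with a velocity $d(a,\nu_a^k)$. The state now dominates $z$ and stays safe. Thus $\tau\le T_1+T_2$.

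If $K=1$, then $S_tg(y)=\min_{f\in F}g(y+tf)$. Every trajectory with a safe initial state is therefore safe throughout, which gives equality. □

### C.2. Proof of Proposition 5.2

A binary arm can be placed on a ternary alphabet by splitting one outcome in half, so we use both kinds.

**(a)** The profile is $Z=\{Le_1,Le_2,Le_3\}$. By homogeneity, take $L=\log2$. Let $\eta\to0$ and $\eta'=\eta2^{-1/\eta}$, and define

$$\nu_1^1=\nu_1^3=(1-\eta,\eta),\qquad\nu_1^2=(\tfrac12,\tfrac12),$$
$$\nu_2^1=\nu_2^2=(\eta,\eta',1-\eta-\eta'),\qquad\nu_2^3=(\eta',\eta,1-\eta-\eta').$$

Both $D_1=D(\nu_1^1\|\nu_1^2)$ and $D_2=D(\nu_2^1\|\nu_2^3)=D(\nu_2^3\|\nu_2^1)$ tend to $L$, while $D(\nu_1^2\|\nu_1^1)\to\infty$. Hence

$$\tau_{\rm reach}=\max_{k\ne j}\frac L{\max_aD(\nu_a^k\|\nu_a^j)}\to1.$$

On $\Delta_3$ we have $H_1(p)\le p_2D_1$ by concavity, and $H_2\le-\log(1-2\eta)$. Also $H_1(p)\to p_2L$ whenever $p_2<1$. The payoff satisfies $g_Z(y)\le\max_iy_i-L$, and the two sides have the same negative part on the nonnegative orthant. By (3), $\tau_{\rm safe}=L/\max_{\Delta_3}H\to1$.

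Consider a certificate for $(1,Le_3)$ at the horizon $T=\tau\le2+o(1)$. It starts at $0$ and keeps $x_1=0$. So its velocities are mixtures of $(0,D_1,0)$ and $(0,0,D_2)$.

Fix $\alpha\in(0,1)$, and let $t$ be a time with $x_3(t)=\alpha L$. Then $x_2(t)=D_1(t-u)$, where $u=\alpha L/D_2$. Safety at time $t$ and (3) give

$$L\le\max_{p\in\Delta_3}\big[\langle p,x(t)\rangle+(T-t)H(p)\big]\le\max\{D_1(T-u),\ \alpha L\}+o(1).$$

Therefore $T\ge1+\alpha-o(1)$. Since $\alpha$ was arbitrary, $\tau\to2$.

**(b)** Let arm 1 have $\nu_1^1=\nu_1^3=\mathrm{Ber}(\beta)$ and $\nu_1^2=\mathrm{Ber}(1-\beta)$, with $\beta$ chosen so that the Chernoff information is $1$. Let arm 2 be a ternary symmetric channel with $D(\nu_2^i\|\nu_2^j)=1$ for all $i\ne j$. Then $H\le1$ on the segment $[e_1,e_2]$.

The experiment $\mu$ consists of two bits. The first equals $1$ exactly when the hypothesis is $2$. The second is $\mathrm{Ber}(\eta)$ under hypotheses 1 and 2, and $\mathrm{Ber}(\eta e^{-1/\sqrt\eta})$ under hypothesis 3.

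Take $c=1$ and $Z=Z_{\mu,1}$, and let $\eta\to0$. The laws $q=\mu^1$, $\mu^3$, $\mu^2$ and $\delta_0\otimes\mathrm{Ber}(2\sqrt\eta)$ show that $Z$ contains

$$(0,1,o(1)),\qquad(o(1),1,0),\qquad(1,0,1),\qquad z^\eta=(o(1),1,1).$$

Starting at $z_k\mathbf 1$ and moving with velocity $d(2,\nu_2^k)=\mathbf 1-e_k$ shows that $\tau_{\rm reach}\le1$.

Playing arm 1 for unit time forces $y_2\ge1$ or $y_1=y_3\ge1$. Playing arm 2 for a further time $u$ forces $\max(y_1,y_3)\ge u/C$. For a suitable $u=o(1)$, the state then dominates one of the first three points. So $\tau_{\rm safe}\le1+o(1)$.

Suppose that $Z$ were feasible at horizons tending to $1$ along some sequence $\eta\to0$. A subsequence of the certificates for $(1,z^\eta)$ would converge to a trajectory from $0$ with $x_1\equiv0$ and $x_3(1)\ge1$. With $x_1$ fixed, only arm 2 moves $x_3$, so $x(t)=(0,t,t)$.

Every $z\in Z$ has $\max(z_1,z_2)=1$, so $g_Z(y)\le\max(y_1,y_2)-1$. Safety at $t=\frac12$ and (3) would therefore give

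$$\max_{p\in[e_1,e_2]}\tfrac12\big(p_2+H(p)\big)\ge1.$$

This requires both $p_2=1$ and $H(p)=1$, whereas $H(e_2)=0$. By Lemma B.1(a), it follows that $\liminf_{\eta\to0}\tau(Z)>1$. Every sufficiently small $\eta$ gives the example. □
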